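# Minimax Optimal Subsampling for Data Streams with Measurement Constrained Categorical Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled data arrive in $T$ blocks of size $n$, and only $r$ responses per block can be measured. For multinomial logistic models, Yu, Ye, Ai, and Ma (2024) gave an online estimator with asymptotic mean squared error of order $1/(rT^\alpha)$, $\alpha<1$. We construct a one-pass procedure with error of order $1/(rT)$ and find the best possible constant. For linear predictors with full-rank coefficients, covariates of full support, and $r/n\to0$, the local minimax mean squared error is asymptotic to $\|\beta\|^2/(\kappa_JrT)$. Here $\kappa_J$ is explicit and depends only on the number $J$ of categories, so neither the dimension nor the covariate distribution enters. The limiting covariance has rank one. Contrasts that vanish at the true parameter are estimated at faster rates that improve with $n$, and we find these rates for normal and multivariate $t$ covariates. The lower bounds allow offline procedures with unlimited memory.

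**Keywords:** Active learning; Local asymptotic minimaxity; Multinomial logistic model; Online updating; Optimal design

## 1. Introduction

In many data streams, covariates are recorded automatically while each response needs a costly measurement. The stream is also too large to keep. An analyst must therefore decide which points to label as they arrive, and must update the fit without returning to earlier data.

Yu et al. (2024) studied this problem for multinomial logistic models, with $T$ blocks of $n$ points and $r$ labels per block. They run stochastic gradient descent with inverse probability weights. Their main result (Theorems 3.3–3.5) gives asymptotic normality at the rate $(rT^\alpha)^{1/2}$, $\alpha\in(1/2,1)$, as $T,n\to\infty$, and the sampling probabilities that are best for that recursion. It leaves open how small the mean squared error (MSE) can be when the estimator is optimized as well.

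Several improvements are already available. Iterate averaging is the standard way to restore the parametric rate (Polyak and Juditsky 1992). Zhang, Ning, and Ruppert (2021) found the best probabilities for weighted estimators, and Wang, Wang, and Xiong (2024) showed that dropping the weights helps. Selection based on optimal design has been studied for stored pools (Chaudhuri et al. 2015; Chen and Biros 2023; Setoudehtazangi and McLachlan 2026) and for compact design regions (Freise, Gaffke, and Schwabe 2021).

Two works on streams are closest to ours. Pronzato and Wang (2021) reach the optimal design for a fixed sampling fraction and a given parameter value. Lee and Chen (2026, Theorem 5.1 and Corollary 5.1) allow an unknown parameter and obtain a normal limit with the $L$-optimal information matrix. They treat binary responses, bounded covariates and a fixed block size, and they fit the maximum likelihood estimator to all acquired labels. In both works the optimal information per label is finite. This need not hold for unbounded covariates when $r/n\to0$, a central case of the theorem of Yu et al. (2024).

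Our main result, Theorem 3.3, solves that case. For linear predictors with full-rank coefficients and covariates of full support, a one-pass estimator satisfies

$$\sqrt{rT}\,(\hat\beta_T-\beta_*)\to\mathcal N\Big(0,\frac{\beta_*\beta_*^\top}{\kappa_J}\Big),\qquad rT\,\mathrm E\|\hat\beta_T-\beta_*\|^2\to\frac{\|\beta_*\|^2}{\kappa_J},$$

and no procedure with the same label budget has a smaller local minimax risk. If intercepts are present, the statement holds for the slopes. Theorem 3.4 gives the sharp rates in the directions where this limit degenerates. Both results rest on Theorem 3.2, which allows nonlinear predictors and any limiting sampling fraction. It needs two moments instead of three and no growth condition linking $r$ to $T$.

Section 2 presents the model and the algorithm, and Section 3 establishes optimality. Section 4 evaluates the constants and Section 5 concludes. The proofs are in the supplementary material.

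## 2. Multinomial Logistic Model and its Online Updating

### 2.1. Multinomial Logistic Model

The pairs $(x_{ti},y_{ti})$, $t\le T$, $i\le n$, are independent and identically distributed. The law of $x$ does not depend on $\beta\in\mathbb R^d$, and

$$\mathrm{pr}(y=j\mid x)=\pi_j(x,\beta)=\frac{e^{f_j(x,\beta)}}{\sum_{k=1}^Je^{f_k(x,\beta)}},\qquad f_J=0,$$

with known functions $f_j$. Write $s_j=\nabla_\beta\log\pi_j$ for the score, $F(x,\beta)=\sum_j\pi_js_js_j^\top$ for the information in one label, and $\Psi(\beta)=\mathrm EF(x,\beta)$. For $\delta\in\mathbb R^d$,

$$\delta^\top F\delta=\mathrm{var}(\delta^\top\nabla f_y\mid x)=\sum_{j<k}\pi_j\pi_k\{\delta^\top(\nabla f_j-\nabla f_k)\}^2.\tag{1}$$

The true parameter is $\beta_*$. The target is $L\beta$ for a fixed nonzero matrix $L$, and $\Phi(M)=\mathrm{tr}(LM^{-1}L^\top)$ for $M\succ0$. The choice $L=I$ gives the $A$-optimality criterion. Let $X_t=(x_{t1},\dots,x_{tn})$ and $N=rT$. Limits are taken as $T\to\infty$, and the integers $1\le r\le n$ may depend on $T$. Positive constants $c,C$ do not depend on $r,n,T$ and may change from line to line.

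### 2.2. Online Subsampling and Estimation Procedure

Each block is designated in advance as *pilot*, *uniform* or *greedy*. For $k=0,1,\dots$, block $1+\lfloor20k^{16/15}\rfloor$ is a pilot block and the next one is uniform. All other blocks are greedy. Fix $K_1\ge1$ and put $K_t=K_1t^{1/64}$. The set $\Lambda$ and the envelope $h$ are specified in the assumptions below, and $\Pi_\Lambda$ denotes projection onto $\Lambda$.

**Algorithm 1: One-pass greedy subsampling.** Start with any $b\in\Lambda$, and with $m=0$, $H=I$, $U=0$. Process block $t$ as follows.

1. In a pilot block, repeat for $i=1,\dots,r$: measure $y_{ti}$, increase $m$ by one, and set
$$b\leftarrow\Pi_\Lambda\big[b+m^{-3/4}\,\mathbb I\{h(x_{ti})\le K_m\}\,s_{y_{ti}}(x_{ti},b)\big].$$
Put $S_t=\emptyset$.
2. In a uniform block, put $S_t=\{i\le r:h(x_{ti})\le K_t\}$.
3. In a greedy block, consider the indices with $h(x_{ti})\le K_t$. Let $S_t$ contain the $r$ of them with the largest values of
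$$\mathrm{tr}\{LH^{-1}F(x_{ti},b)H^{-1}L^\top\}.\tag{2}$$
Break ties by index, and take all of them if there are fewer than $r$.
4. Measure $y_{ti}$ for $i\in S_t$, and set
$$H\leftarrow H+\sum_{i\in S_t}F(x_{ti},b),\qquad U\leftarrow U+\sum_{i\in S_t}\{F(x_{ti},b)b+s_{y_{ti}}(x_{ti},b)\}.$$

**Output:** $\hat\beta_t=H^{-1}U$.

We write $b_t$ for the value of $b$ before block $t$, and $H_t$ for the value of $H$ after it. Step 3 is a block version of sequential design in the style of Wynn (1970). Step 4 accumulates linearized estimating equations, as in Schifano et al. (2016). The labels used in Step 4 never influence selection, a device familiar from two-stage designs (Chaudhuri et al. 2015; Lee and Chen 2026).

*Assumption 1.* The known set $\Lambda$ is compact and convex, and $\beta_*$ lies in its interior.

*Assumption 2.* Each $f_j(x,\cdot)$ is twice continuously differentiable. There is a known function $h\ge1$ with $\mathrm Eh^2(x)<\infty$ such that $\|\nabla f_j\|\le h$ and $\|\nabla^2f_j\|\le h^2$ on $\Lambda$.

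*Assumption 3.* For some $\mu>0$ and all $b,\beta\in\Lambda$, we have $\Psi(b)\succeq\mu I$ and $(\beta-b)^\top\mathrm E_\beta s_y(x,b)\ge\mu\|\beta-b\|^2$.

When the $f_j$ are linear in $\beta$, Assumption 3 follows from $\Psi(\beta_*)\succ0$. Indeed, by (1) the null space of $\Psi(b)$ is then free of $b$, so compactness gives the first inequality. The second follows from $\mathrm E_\beta s_y(x,b)=\int_0^1\Psi\{\beta+\tau(b-\beta)\}\,d\tau\,(\beta-b)$. For nonlinear predictors, the second inequality is stronger than the identifiability condition of Yu et al. (2024). We use it only to control the pilot.

**Theorem 2.1.** Under Assumptions 1–3, $H_T^{1/2}(\hat\beta_T-\beta_*)\to\mathcal N(0,I)$ in distribution, for arbitrary sequences $1\le r\le n$.

The stored matrix $H_T$ therefore provides confidence regions at no further cost.

## 3. Subsampling Strategies for Online Updating

### 3.1. Optimal Subsampling for One-Step Updating

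A *block rule* is a collection of functions $p_i(X_1)\in[0,1]$ with $\sum_{i=1}^np_i\le r$. Its information per unit of budget is

$$M(p,\beta)=r^{-1}\,\mathrm E\sum_ip_i(X_1)F(x_{1i},\beta).$$

The next lemma measures the progress made in one block.

**Lemma 3.1.** Let $H\succ0$, $0\preceq A\preceq\epsilon H$ and $Q=H^{-1}L^\top LH^{-1}$. For every $M\succ0$,

$$\frac1{\Phi(H+A)}-\frac1{\Phi(H)}\ge\frac{\mathrm{tr}(QA)}{(1+\epsilon)\,\mathrm{tr}(QM)\,\Phi(M)}.$$

Rule (2) maximizes the numerator. It therefore competes with all block rules at once, and $H_T/N$ is not required to converge.

### 3.2. Optimal Subsampling for Online Updating

We distinguish two regimes, each with a convex set $\mathcal M$ of information matrices.

- **(a)** $r$ and $n$ are fixed. Then $\mathcal M=\{M(p,\beta_*):p\text{ a block rule}\}$.
- **(b)** $n\to\infty$ and $r/n\to q\in[0,1]$. Then $\mathcal M$ consists of the matrices $\mathrm E\{w(x)F(x,\beta_*)\}$ with $w\ge0$ bounded, $\mathrm Ew\le1$ and $qw\le1$.

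Every sequence $(r,n)$ has a subsequence in one of these regimes. Put $v=\inf\{\Phi(M):M\in\mathcal M,\ M\succ0\}$.

A *budgeted procedure* may see all $nT$ covariates in advance, store everything, randomize, and request labels adaptively in any order. Under each $\beta\in\Lambda$, its expected number of labels must be at most $N$. In regime (a) we also require that its expected number of labels in block $t$, given $X_t$, be at most $r$. If it outputs $\hat\psi$, its normalized local risk is

$$\mathcal R_T(a)=\sup_{\|\beta-\beta_*\|\le a/\sqrt N}N\,\mathrm E_\beta\|\hat\psi-L\beta\|^2.$$

For Algorithm 1 we take $\hat\psi=L\hat\beta_T$.

**Theorem 3.2.** Let Assumptions 1–3 hold, in regime (a) or (b). There is a matrix $V$ of trace $v$ such that $LM_k^{-1}L^\top\to V$ along every minimizing sequence in $\mathcal M$. Moreover:

(i) Algorithm 1 satisfies $\sqrt NL(\hat\beta_T-\beta_*)\to\mathcal N(0,V)$ in distribution, and $\mathcal R_T(a)\to v$ for every $a\ge0$.

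(ii) If $n/r$ is bounded or $h$ is bounded, every sequence of budgeted procedures satisfies

$$\lim_{a\to\infty}\liminf_{T\to\infty}\mathcal R_T(a)\ge v.\tag{3}$$

We now turn to the main case, in which both $n/r$ and the covariates are unbounded.

*Assumption 4.* We have $x=(z,u)$ with $z\in\mathbb R^{d_z}$, $\beta=(\theta,\gamma)$, and

$$(f_1,\dots,f_{J-1})^\top=B(\theta)z+\Gamma(u)\gamma.$$

The matrix-valued map $B$ is linear and injective, $B(\theta_*)$ has rank $J-1$, and $\Gamma$ is continuous. The support of $x$ contains $\mathbb R^{d_z}\times\{u_0\}$ for some $u_0$. The target $L\beta$ depends only on $\theta$.

The term $\Gamma(u)\gamma$ holds intercepts and other covariates, and may be absent. The map $B$ allows both shared and category-specific slopes. For softmax regression with $d_z\ge J-1$, the rank condition holds for almost every $\theta_*$.

Define

$$\kappa_J=\max_{0<\tau<1/2}\tau(1-\tau)\log^2\frac{(J-1)(1-\tau)}{\tau}.$$

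Reeb and Wolf (2015, Theorem 8) proved that $\kappa_J$ is the maximum of $\mathrm{var}_{y\sim\pi}(\log\pi_y)$ over probability vectors $\pi$ on $J$ points, and that it is attained at a vector with positive entries.

**Theorem 3.3.** Let Assumptions 1–4 hold and $r/n\to0$. Then

$$V=\frac{L\beta_*\beta_*^\top L^\top}{\kappa_J},\qquad v=\frac{\|L\beta_*\|^2}{\kappa_J}.$$

Algorithm 1 attains these values as in Theorem 3.2(i), and (3) holds for every sequence of budgeted procedures.

The reason is geometric. Distant points near the boundary between two categories carry unbounded information about the orientation of that boundary. Together, these orientations determine $\theta$ up to one scale factor. The information in a label about the scale is $\mathrm{var}(\log\pi_y\mid x)$, which cannot exceed $\kappa_J$.

*Remark 1.* For a binary model with one covariate, $\kappa_2$ comes from the classical $c$-optimal design for the slope (see Ford, Torsney, and Wu 1992). It is also classical that binary designs with several unbounded covariates can have unbounded information (Sitter and Torsney 1995). The maximization defining $\kappa_J$ appears in optimal thermometry, where only a scale is unknown (Correa et al. 2015). The new content of Theorem 3.3 is that the whole multinomial problem reduces to this scalar one, and that a one-pass procedure attains the bound with $\beta_*$ unknown.

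When $L\beta_*=0$, the limit in Theorem 3.3 is zero. The block size then enters the rate of convergence.

**Theorem 3.4.** In the setting of Theorem 3.3, suppose that $L\beta_*=0$, $u$ is constant, and $h(x)\le C(1+\|z\|)$. Let $z$ be nondegenerate normal, or nondegenerate multivariate $t_\nu$ with $\nu>2$. Put, respectively,

$$\omega=\log(n/r)\qquad\text{or}\qquad\omega=(n/r)^{2/(\nu+1)}.$$

Fix $a>0$. For all large $T$, every budgeted procedure has $\mathcal R_T(a)\ge c/\omega$. If $\omega=o(T^{1/32})$, Algorithm 1 has $\mathcal R_T(a)\le C/\omega$ for all large $T$. In that range, the local minimax MSE is of exact order $1/(rT\omega)$.

### 3.3. Practical Considerations

Algorithm 1 does not need $T$, the covariate distribution, or a labeled historical block. It stores $O(d^2)$ numbers and at most $r$ candidates from the current block. Given the $f_j$ and their gradients, it costs $O(Jd^2+\log r)$ per point and $O(d^3)$ per block. The exponents in the schedule were chosen to keep the proofs short and have not been optimized.

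The limit in Theorem 3.3 can be approached slowly. Take $L=I$, no $\gamma$, $d\ge2$, and covariates as in Theorem 3.4. Apply $(M^{-1})_{ii}\ge1/M_{ii}$ in an orthonormal basis containing $\beta_*/\|\beta_*\|$. With (14) and (15) below, this shows that every block rule has $\Phi\ge\|\beta_*\|^2/\kappa_J+c/\omega$. At a given block size, regime (a) of Theorem 3.2 is the more accurate description, and the same algorithm is optimal there.

## 4. Numerical Illustrations

The values in this section come from the formulas above, not from simulation. Differentiation gives $\kappa_J=\xi^2/4-1$, where $\xi>2$ solves $e^\xi=(J-1)(\xi+2)/(\xi-2)$.

| $J$ | 2 | 3 | 7 |
|---|---|---|---|
| $\kappa_J$ | 0.439 | 0.762 | 1.617 |

All four simulation settings of Yu et al. (2024) satisfy Assumption 4, with $J=3$ and twelve coefficients equal to one. As $r/n\to0$, the optimal MSE is therefore about $15.75/(rT)$ in each of them. Taking $L\beta$ to be a difference of two coefficients, Theorem 3.4 gives the order $1/(Tr^{3/5}n^{2/5})$ in their $t_4$ cases and $1/\{rT\log(n/r)\}$ in their normal case.

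Averaging a weighted recursion cannot match Theorem 3.3. Consider logistic regression without an intercept, with $z\sim\mathcal N(0,I_d)$ and $\|\beta_*\|=1$. Sampling probabilities $(r/n)w$ with $\mathrm Ew=1$ lead to the sandwich covariance $\Psi^{-1}\mathrm E(F/w)\Psi^{-1}$. By the Cauchy–Schwarz inequality and $\Psi\preceq I/4$, its trace is at least

$$16\big\{\mathrm E\sqrt{\pi_1\pi_2}\big\}^2\{\mathrm E\|z_\perp\|\}^2\ge4e^{-1/4}(d-2).$$

Here $z_\perp$ is the part of $z$ orthogonal to $\beta_*$, and we used $\mathrm E\sqrt{\pi_1\pi_2}\ge e^{-1/8}/2$ and $\mathrm{var}\|z_\perp\|\le1$. The optimal constant is $1/\kappa_2\approx2.28$ for every fixed $d$.

## 5. Conclusion

When blocks are large and the covariates have full support, only the overall scale of the slopes contributes to the leading MSE. A one-pass greedy procedure attains the resulting minimax constant, together with sharp faster rates for null contrasts.

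The theory assumes a fixed dimension and a correctly specified model. Under misspecification, an unweighted estimator need not converge to the full-data target. We have not proved (3) when $n/r$ and $h$ are both unbounded and Assumption 4 fails. The largest range of $\omega$ in which Theorem 3.4 holds is also open.

## Supplementary Materials

### S.1. Preliminary bounds

Let $g(x,b)=\mathrm E_\beta\{s_y(x,b)\mid x\}=\sum_j\{\pi_j(x,\beta)-\pi_j(x,b)\}s_j(x,b)$. Assumption 2 gives $\|s_j\|\le2h$, $\|F\|\le h^2$ and $\|\nabla s_j\|\le3h^2$. Since $\nabla\pi_j=\pi_js_j$, it also gives $\|\nabla^2\pi_j\|\le7h^2$. By Taylor's theorem, for $b,\beta\in\Lambda$,

$$\begin{gathered}\|g(x,b)\|\le Ch^2\|b-\beta\|,\qquad\|g(x,b)-F(x,b)(\beta-b)\|\le Ch^3\|b-\beta\|^2,\\ \|F(x,b)-F(x,\beta)\|+\|\mathrm{var}_\beta\{s_y(x,b)\mid x\}-F(x,b)\|\le Ch^3\|b-\beta\|.\end{gathered}\tag{4}$$

Among the first $t\ge2$ blocks, the numbers of pilot blocks and of uniform blocks are both of exact order $t^{15/16}$.

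**Lemma S.1.** There are constants $c_1>0$ and $t_0$ such that, with $\mathcal E_t=\{H_t\succeq c_1rt^{15/16}I\}$ and uniformly in $\beta\in\Lambda$,

$$\mathrm E_\beta\|b_t-\beta\|^4\le Cr^{-4/3}t^{-5/4}\quad(t\ge2),\qquad\mathrm{pr}_\beta(\mathcal E_t^c)\le Ce^{-crt^{15/16}}\quad(t\ge t_0).$$

*Proof.* The first bound uses the usual moment recursion for stochastic gradient descent. Let $e_m$ be the error after $m$ pilot steps, $\eta_m=m^{-3/4}$ the step size, and $\zeta_m$ the truncated score, so that $\|\zeta_m\|\le2K_m$. By Assumption 3 and (4), for large $m$,

$$\mathrm E(e_{m-1}^\top\zeta_m\mid e_{m-1})\le-\big[\mu-C\,\mathrm E\{h^2\mathbb I(h>K_m)\}\big]\|e_{m-1}\|^2\le-\tfrac\mu2\|e_{m-1}\|^2.$$

Projection does not increase the error. Expanding $\|e_{m-1}+\eta_m\zeta_m\|^4$ and applying Young's inequality gives

$$\begin{aligned}\mathrm E\|e_m\|^4&\le(1-2\mu\eta_m)\mathrm E\|e_{m-1}\|^4+C\eta_m^2K_m^2\,\mathrm E\|e_{m-1}\|^2+C\eta_m^4K_m^4\\&\le(1-\mu\eta_m)\mathrm E\|e_{m-1}\|^4+C\eta_m^3K_m^4.\end{aligned}$$

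We have $\eta_m^2K_m^4\le Cm^{-4/3}$. For large $m$ we also have $(1-\mu\eta_m)(m-1)^{-4/3}\le(1-\mu\eta_m/2)m^{-4/3}$. Since $\Lambda$ is bounded, induction yields $\mathrm E\|e_m\|^4\le Cm^{-4/3}$. At least $crt^{15/16}$ pilot steps precede block $t\ge2$, which proves the first bound.

Next choose $\bar K$ with $\mathrm E\{h^2\mathbb I(h>\bar K)\}\le\mu/2$. Consider the matrices $F(x_{li},b_l)\mathbb I\{h(x_{li})\le\bar K\}$, for $i\le r$ and uniform blocks $l\le t$ with $K_l\ge\bar K$. For $t\ge t_0$ there are at least $crt^{15/16}$ of them, and $H_t$ dominates their sum. Given the data of all pilot blocks, they are independent and bounded by $\bar K^2$, and their means dominate $\mu I/2$. Hoeffding's inequality, applied to each entry, gives the second bound. ∎

### S.2. Proof of Theorem 2.1 and a risk bound

Let $\mathcal G$ be generated by all covariates and the responses of the pilot blocks. Then $b_t$, $S_t$ and $H_t$ are $\mathcal G$-measurable, and the remaining responses are conditionally independent given $\mathcal G$. Under $\beta\in\Lambda$, we have $H_T(\hat\beta_T-\beta)=W_T+D_T$, where

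$$W_T=\sum_t\sum_{i\in S_t}\{s_{y_{ti}}(x_{ti},b_t)-g(x_{ti},b_t)\},$$

$$D_T=-\beta+\sum_t\sum_{i\in S_t}\{g(x_{ti},b_t)-F(x_{ti},b_t)(\beta-b_t)\}.$$

Here $\mathrm E(W_T\mid\mathcal G)=0$ and $D_T$ is $\mathcal G$-measurable. Put $\Omega_T=\|D_T\|^2+\|\mathrm{var}(W_T\mid\mathcal G)-H_T\|$. Since $S_1=\emptyset$, the bounds (4), Lemma S.1 and Minkowski's inequality give

$$\mathrm E\Omega_T\le C(K_T^3r^{1/3}T^{3/8})^2+CK_T^3r^{2/3}T^{11/16}\le Cr^{2/3}T^{27/32}.$$

Consequently,

$$\mathrm E\{\|H_T^{-1}\|\,\Omega_T\,\mathbb I(\mathcal E_T)\}\le CT^{-3/32}.\tag{5}$$

Thus $H_T^{-1/2}D_T\to0$ and $\mathrm{var}(H_T^{-1/2}W_T\mid\mathcal G)\to I$ in probability. Each summand of $H_T^{-1/2}W_T$ has norm at most $4K_T\|H_T^{-1/2}\|=o_p(1)$. By the Lindeberg–Feller theorem, the conditional law of $H_T^{1/2}(\hat\beta_T-\beta)$ given $\mathcal G$ converges to $\mathcal N(0,I)$ in probability. This proves Theorem 2.1. ∎

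The same decomposition gives

$$\mathrm E\{\|L(\hat\beta_T-\beta)\|^2\mid\mathcal G\}\le\Phi(H_T)(1+\|H_T^{-1}\|\Omega_T).$$

On $\mathcal E_T$ we have $N\Phi(H_T)\le CT^{1/16}$. Its complement has probability at most $Ce^{-cN^{15/16}}$, and the bounds $H_T\succeq I$ and $\Omega_T\le CN^3$ always hold. Together with (5), this gives, uniformly in $\beta\in\Lambda$,

$$N\,\mathrm E_\beta\|L(\hat\beta_T-\beta)\|^2\le\mathrm E_\beta\{N\Phi(H_T)\}+CT^{-1/32}.\tag{6}$$

### S.3. Proof of Lemma 3.1 and a comparison bound

Diagonalizing $H^{-1/2}AH^{-1/2}$ shows that $\Phi(H)-\Phi(H+A)\ge\mathrm{tr}(QA)/(1+\epsilon)$. The Cauchy–Schwarz inequality for $LH^{-1}M^{1/2}$ and $LM^{-1/2}$ gives $\Phi(H)^2\le\mathrm{tr}(QM)\Phi(M)$. Divide the first inequality by $\Phi(H)\Phi(H+A)$, which is at most $\Phi(H)^2$. ∎

**Lemma S.2.** Let $\beta\in\Lambda$ and the block rule $p$ depend on $T$. Suppose that $M^\circ=M(p,\beta)\succeq c_0I$ for a fixed $c_0>0$. Suppose also that $p_i=0$ whenever $h(x_{1i})>k_T$, where $k_T=o(T^{1/64})$. Then, for each $\epsilon>0$ and all large $T$,

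$$\mathrm{pr}_\beta\{N\Phi(H_T)>(1+\epsilon)\Phi(M^\circ)\}\le C_\epsilon T^{-1/4},\tag{7}$$

$$N\,\mathrm E_\beta\|L(\hat\beta_T-\beta)\|^2\le(1+\epsilon)\Phi(M^\circ)+CT^{-1/32}.\tag{8}$$

*Proof.* Let $\mathcal T$ be the set of greedy blocks with $t_0<t\le T$ and $K_t\ge k_T$. Then $|\mathcal T|/T\to1$. For $t\in\mathcal T$, put $A_t=H_t-H_{t-1}$, $Q_t=H_{t-1}^{-1}L^\top LH_{t-1}^{-1}$ and

$$\xi_t=\frac{\sum_ip_i(X_t)\,\mathrm{tr}\{Q_tF(x_{ti},\beta)\}}{r\,\mathrm{tr}(Q_tM^\circ)}.$$

Then $0\le\xi_t\le K_T^2/c_0$, and $\xi_t$ has mean one given the earlier blocks.

The scores (2) are nonnegative, and $p$ puts weight only on indices considered in Step 3. Hence the sum of the selected scores is at least the $p$-weighted sum of all scores. By (4),

$$\frac{\mathrm{tr}(Q_tA_t)}{r\,\mathrm{tr}(Q_tM^\circ)}\ge\xi_t-CK_T^3\|b_t-\beta\|.$$

On $\mathcal E_{t-1}$ we have $A_t\preceq CK_T^2t^{-15/16}H_{t-1}$. Lemma 3.1 therefore gives

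$$\frac{\Phi(M^\circ)}r\Big\{\frac1{\Phi(H_t)}-\frac1{\Phi(H_{t-1})}\Big\}\ge\xi_t-\chi_t,$$

where $\chi_t=CK_T^4\{\|b_t-\beta\|+t^{-15/16}+\mathbb I(\mathcal E_{t-1}^c)\}$. The inequality also holds off $\mathcal E_{t-1}$, where its right side is nonpositive. Its left side is nonnegative for every $t$, so summation yields

$$\frac{\Phi(M^\circ)}{N\Phi(H_T)}\ge\frac{|\mathcal T|}T-Z_T,\qquad Z_T=\frac1T\Big|\sum_{t\in\mathcal T}(\xi_t-1)\Big|+\frac1T\sum_{t\in\mathcal T}\chi_t.$$

Orthogonality of martingale differences and Lemma S.1 give

$$\mathrm EZ_T\le CK_T^2T^{-1/2}+CK_T^4T^{-5/16}\le CT^{-1/4}.$$

Markov's inequality now proves (7). Finally, $N\Phi(H_T)$ is at most $CT^{1/16}$ on $\mathcal E_T$ and at most $CN$ always. The event in (7) thus contributes $O(T^{-3/16})$ to its mean, and (6) gives (8). ∎

### S.4. Proof of Theorem 3.2

*The matrix $V$.* For positive definite $M_1,M_2\in\mathcal M$, put $\Sigma=M_1^{-1}+M_2^{-1}$ and $\Delta=M_1^{-1}-M_2^{-1}$. Then

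$$\{(M_1+M_2)/2\}^{-1}=(\Sigma-\Delta\Sigma^{-1}\Delta)/2.$$

Convexity of $\mathcal M$ gives $\|L\Delta\Sigma^{-1/2}\|_{\rm F}^2\le\Phi(M_1)+\Phi(M_2)-2v$ in the Frobenius norm. Hence

$$\|L\Delta L^\top\|_{\rm F}^2\le\{\Phi(M_1)+\Phi(M_2)-2v\}\{\Phi(M_1)+\Phi(M_2)\}.$$

So $LM_k^{-1}L^\top$ has the same limit $V$ along all minimizing sequences, and

$$\|LM^{-1}L^\top-V\|_{\rm F}^2\le\Phi(M)^2-v^2\qquad(M\in\mathcal M,\ M\succ0).\tag{9}$$

*Upper bound on the risk.* Let $\beta_T\to\beta_*$. In regime (a), take a nearly optimal rule and multiply $p_i$ by $\mathbb I\{h(x_{1i})\le k\}$. For a large fixed $k$ it stays nearly optimal, by dominated convergence.

In regime (b), take a nearly optimal $w$ and replace it by $(1-\epsilon)w\,\mathbb I(h\le k)$, with $\epsilon$ small and $k$ large. For large $T$,

$$p_i=\frac rn\,w(x_{1i})\,\mathbb I\Big\{\sum_lw(x_{1l})\le n\Big\}$$

is a block rule. Since $\mathrm Ew<1$, the law of large numbers and (4) give $M(p,\beta_T)\to\mathrm E\{wF(x,\beta_*)\}$.

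In both regimes, $M(p,\beta_T)$ converges to a positive definite matrix whose criterion is as close to $v$ as we wish. Choosing $\beta_T$ to nearly attain the supremum in $\mathcal R_T(a)$, we obtain $\limsup\mathcal R_T(a)\le v$ from (8). Likewise, (7) gives $N\Phi(H_T)\le v+o_p(1)$ under $\beta_*$.

*Normality.* Put $c_T=\min\{1,r/(nq)\}$ in regime (b) with $q>0$, and $c_T=1$ otherwise. Then $c_T\to1$, and $c_TM(p,\beta_*)\in\mathcal M$ for every block rule. In regime (b), this is because $w(x)=r^{-1}\sum_i\mathrm E(p_i\mid x_{1i}=x)$ satisfies $w\le n/r$ and $\mathrm Ew\le1$.

Given the earlier blocks, the indicators $\mathbb I(i\in S_t)$ form a block rule. By convexity, $c_T\tilde M\in\mathcal M$, where

$$\tilde M=\frac1N\sum_t\mathrm E\Big\{\sum_{i\in S_t}F(x_{ti},\beta_*)\,\Big|\,\text{blocks }1,\dots,t-1\Big\}.$$

By (4), Lemma S.1 and orthogonality,

$$\mathrm E\|H_T/N-\tilde M\|\le N^{-1}+CK_T^3T^{-5/16}+CK_T^2T^{-1/2}\le CT^{-1/4}.$$

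On $\mathcal E_T$ we have $H_T/N\succeq c_1T^{-1/16}I$. Thus $c_T\tilde M$ lies between $\{1-o_p(1)\}H_T/N$ and $\{1+o_p(1)\}H_T/N$. Applying (9) to $c_T\tilde M$ shows that $NLH_T^{-1}L^\top\to V$ in probability.

The matrix $\sqrt NLH_T^{-1/2}$ is $\mathcal G$-measurable, so the conditional limit in Section S.2 gives $\sqrt NL(\hat\beta_T-\beta_*)\to\mathcal N(0,V)$. Fatou's lemma then gives $\liminf\mathcal R_T(a)\ge v$. This proves (i).

*Lower bound.* We use the van Trees argument (Gill and Levit 1995). Let $R_{ti}$ indicate that a budgeted procedure requests $y_{ti}$. Put

$$w_\beta(x)=\frac1N\sum_{t,i}\mathrm E_\beta(R_{ti}\mid x_{ti}=x),\qquad M_\beta=\mathrm E\{w_\beta(x)F(x,\beta)\}.$$

Then $w_\beta\le n/r$ and $\mathrm Ew_\beta\le1$.

Let $P$ have orthonormal columns, and set $\beta=\beta_*+aP\tau/\sqrt N$. Give $\tau$ a fixed smooth density $\varphi$, supported in the unit ball, with finite information matrix $\mathcal J\succ0$. Let $\bar M$ be the prior mean of $M_\beta$.

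Given the covariates and the random seed, the procedure is a finite decision tree. Its leaves have probabilities $\prod\pi_{y_{ti}}(x_{ti},\beta)^{R_{ti}}$. The joint score for $\tau$ is therefore

$$\sigma=\nabla\log\varphi(\tau)+aN^{-1/2}P^\top\sum_{t,i}R_{ti}s_{y_{ti}}(x_{ti},\beta).$$

In the order of request, the summands are martingale differences, so $\mathrm E\sigma\sigma^\top=\mathcal J+a^2P^\top\bar MP$. We may assume that the risk is finite. Integration by parts in $\tau$, leaf by leaf, then gives $\mathrm E\{(\hat\psi-L\beta)\sigma^\top\}=aN^{-1/2}LP$. The matrix Cauchy–Schwarz inequality yields

$$\mathcal R_T(a)\ge\mathrm{tr}\{LP(P^\top\bar MP+a^{-2}\mathcal J)^{-1}P^\top L^\top\}.\tag{10}$$

This bound does not use the hypothesis of (ii).

For (ii), take $P=I$. Let $M'$ be obtained from $\bar M$ by replacing $F(x,\beta)$ with $F(x,\beta_*)$. Then $\bar M-M'\to0$, by dominated convergence if $n/r$ is bounded and by (4) if $h$ is bounded. Also $c_TM'\in\mathcal M$. In regime (a), this holds because $X\mapsto T^{-1}\sum_t\mathrm E_\beta(R_{ti}\mid X_t=X)$ defines a block rule.

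Since $\Psi(\beta_*)\in\mathcal M$ and $\Psi(\beta_*)\succeq\mu I$,

$$c_T(\bar M+a^{-2}\mathcal J)\preceq c_TM'+\epsilon\Psi(\beta_*)\in(1+\epsilon)\mathcal M,\qquad\epsilon=Ca^{-2}+o(1).$$

Thus (10) gives $\mathcal R_T(a)\ge c_Tv/(1+\epsilon)$, and (3) follows. ∎

### S.5. Proof of Theorem 3.3

For $\delta=(\theta,\gamma)$, let $\mathrm{dist}(\delta)$ be the distance from $\theta$ to the line $\mathbb R\theta_*$.

**Lemma S.3.** For each $\rho\ge1$ there is a probability density $\phi_\rho\le C\rho^{1-d_z}$, supported in $\{\|z\|\le C\rho\}$, such that $G_\rho=\int F\{(z,u_0),\beta_*\}\phi_\rho(z)\,dz$ satisfies

$$\delta^\top G_\rho\delta\ge c\rho^2\,\mathrm{dist}^2(\delta)-C\|\delta\|^2\qquad(\delta\in\mathbb R^d).\tag{11}$$

The constants do not depend on $\rho$.

*Proof.* Let $B_j(\theta)^\top$ be row $j$ of $B(\theta)$, with $B_J=0$, and put $B_{jk}=B_j-B_k$. Fix $j<k$. By the rank condition, there is a $z$ at which $B_j(\theta_*)^\top z$ and $B_k(\theta_*)^\top z$ are equal and exceed every other $B_l(\theta_*)^\top z$. The same holds on a small closed ball $\mathcal B_{jk}$ within the hyperplane $B_{jk}(\theta_*)^\perp$.

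Let $e_{jk}$ be a unit normal to this hyperplane, and consider the slab

$$\{\rho\bar z+\tau e_{jk}:\ \bar z\in\mathcal B_{jk},\ |\tau|\le1\}.$$

Let $\phi_\rho$ be the average over $j<k$ of the uniform densities on these slabs. It has the stated size and support.

On slab $(j,k)$, with $u=u_0$ and $\beta=\beta_*$, both $f_j$ and $f_k$ are within a constant of $\max_lf_l$. Hence $\pi_j\pi_k\ge c$. Moreover,

$$\delta^\top(\nabla f_j-\nabla f_k)=\rho B_{jk}(\theta)^\top\bar z+O(\|\delta\|).$$

By (1), $\delta^\top G_\rho\delta\ge c\rho^2\mathcal Q(\theta)-C\|\delta\|^2$. Here $\mathcal Q(\theta)$ is the sum over $j<k$ of the average of $\{B_{jk}(\theta)^\top\bar z\}^2$ on $\mathcal B_{jk}$.

It remains to show that the nonnegative quadratic form $\mathcal Q$ has null space $\mathbb R\theta_*$. Clearly $\mathcal Q(\theta_*)=0$. If $\mathcal Q(\theta)=0$, then $B_{jk}(\theta)$ is orthogonal to the whole hyperplane, so $B_{jk}(\theta)=\lambda_{jk}B_{jk}(\theta_*)$ for some scalars $\lambda_{jk}$. Taking $k=J$ gives $B_j(\theta)=\lambda_{jJ}B_j(\theta_*)$. For $j<k<J$, linear independence of $B_j(\theta_*)$ and $B_k(\theta_*)$ then forces $\lambda_{jJ}=\lambda_{jk}=\lambda_{kJ}$. Thus $B(\theta)=\lambda B(\theta_*)$ for a single $\lambda$, and injectivity gives $\theta=\lambda\theta_*$. ∎

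*A design for the scale.* Let $\pi^\circ$ be a positive probability vector attaining $\kappa_J$. By the rank condition, there are points $x_l=(z_l,u_0)$, $l=1,\dots,J$, such that $\pi(x_l,\beta_*)$ runs through the cyclic shifts of $\pi^\circ$. Put $G_0=J^{-1}\sum_lF(x_l,\beta_*)$.

Let $\delta=(\lambda\theta_*,\gamma)$. Then $\delta^\top\nabla f_j(x_l)=\lambda f_j(x_l,\beta_*)+\zeta_j$, with $\zeta_j$ not depending on $l$. By (1),

$$\delta^\top F(x_l,\beta_*)\delta\ge\lambda^2\kappa_J+2\lambda\sum_j\zeta_j\,\pi_j\Big(\log\pi_j-\sum_k\pi_k\log\pi_k\Big),\qquad\pi=\pi(x_l,\beta_*).$$

The coefficient of each $\zeta_j$ sums to zero over the cyclic shifts. Therefore

$$\delta^\top G_0\delta\ge\lambda^2\kappa_J.\tag{12}$$

*The value of $v$.* We are in regime (b) with $q=0$. Taking $w$ to be normalized indicators of shrinking balls shows that $F(x,\beta_*)$ lies in the closure of $\mathcal M$ for every $x$ in the support. For $\epsilon\in(0,1/2)$, this closed convex set therefore contains

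$$M_\rho=(1-2\epsilon)G_0+\epsilon\Psi(\beta_*)+\epsilon G_\rho\succeq\epsilon\mu I.$$

In particular, $v\le\Phi(M_\rho)$.

Fix a row $\ell^\top$ of $L$ and put $\delta_\rho=M_\rho^{-1}\ell$. As $\rho\to\infty$, both $\delta_\rho$ and $\delta_\rho^\top M_\rho\delta_\rho=\ell^\top\delta_\rho$ stay bounded. By (11), $\mathrm{dist}(\delta_\rho)\to0$.

Take a subsequence along which $\ell^\top\delta_\rho$ tends to its upper limit $\bar v$ and $\delta_\rho\to(\lambda\theta_*,\gamma)$. Since $\ell$ has no $\gamma$-component, $\bar v=\lambda\,\ell^\top\beta_*$. By (12), $\bar v\ge(1-2\epsilon)\lambda^2\kappa_J$. Eliminating $\lambda$ gives

$$\limsup_{\rho\to\infty}\ell^\top M_\rho^{-1}\ell\le\frac{(\ell^\top\beta_*)^2}{(1-2\epsilon)\kappa_J}.\tag{13}$$

Summing (13) over the rows and letting $\epsilon\to0$, we obtain $v\le\|L\beta_*\|^2/\kappa_J$.

For the converse, linearity of the $f_j$ and (1) give, for all $x$ and $\beta$,

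$$\beta^\top F(x,\beta)\beta=\mathrm{var}_\beta\{\log\pi_y(x,\beta)\mid x\}\le\kappa_J.\tag{14}$$

Every positive definite $M\in\mathcal M$ thus satisfies

$$M^{-1}\succeq\frac{\beta_*\beta_*^\top}{\beta_*^\top M\beta_*}\succeq\frac{\beta_*\beta_*^\top}{\kappa_J}.$$

Hence $V-L\beta_*\beta_*^\top L^\top/\kappa_J$ is nonnegative definite with nonpositive trace, and so it is zero.

*Minimaxity.* Apply (10) with $P=\beta_*/\|\beta_*\|$. Every $\beta$ in the support of the prior is a multiple of $\beta_*$, so (14) gives $P^\top\bar MP\le\{\kappa_J+o(1)\}/\|\beta_*\|^2$. Therefore

$$\mathcal R_T(a)\ge\frac{\|L\beta_*\|^2}{\kappa_J+Ca^{-2}+o(1)},$$

which proves (3). ∎

### S.6. Proof of Theorem 3.4

*Upper bound.* Let $w_\rho$ be the ratio of $\phi_\rho$ to the density of $z$. The $t_\nu$ density is of exact order $(1+\|z\|)^{-\nu-d_z}$, so $w_\rho\le C\rho^{\nu+1}$. In the normal case, $w_\rho\le Ce^{C\rho^2}$. Take $\rho^2$ to be a sufficiently small constant multiple of $\omega$. Then $\rho\ge1$ and $w_\rho\le n/r$ for large $T$.

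With $\bar K$ as in the proof of Lemma S.1, put $w=\{w_\rho+\mathbb I(h\le\bar K)\}/2$ and

$$p_i=\frac{(r/n)\,w(x_{1i})}{1+n^{-1}\sum_lw(x_{1l})}.$$

This is a block rule, and $p_i=0$ when $h(x_{1i})$ exceeds $k_T=C\omega^{1/2}=o(T^{1/64})$. Given $x_{1i}$, the denominator has mean at most three. By Jensen's inequality, $M(p,\beta_*)\succeq(G_\rho+\mu I/2)/6$.

For $\|\beta-\beta_*\|\le a/\sqrt N$, (4) gives $\|M(p,\beta)-M(p,\beta_*)\|\le Ck_T^3a/\sqrt N\to0$. Hence $M(p,\beta)\succeq c(G_\rho+I)$ for large $T$. By (11), it follows that

$$\delta^\top M(p,\beta)\delta\ge c\,\omega\,\mathrm{dist}^2(\delta).$$

Each row $\ell^\top$ of $L$ annihilates all vectors $(\lambda\theta_*,\gamma)$, so $|\ell^\top\delta|\le\|\ell\|\,\mathrm{dist}(\delta)$. Since $\ell^\top M^{-1}\ell=\sup_{\delta\ne0}(\ell^\top\delta)^2/\delta^\top M\delta$, we obtain $\Phi\{M(p,\beta)\}\le C/\omega$. Now (8) gives $\mathcal R_T(a)\le C/\omega+CT^{-1/32}\le C/\omega$.

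*Lower bound.* Since $\pi_j\pi_k\le e^{-|f_j-f_k|}$, identity (1) gives

$$\mathrm{tr}F(x,\beta)\le C\sum_{j<k}(1+\|z\|)^2e^{-|B_{jk}(\theta)^\top z|}.$$

For $\beta$ near $\beta_*$ we also have $\|B_{jk}(\theta)\|\ge c$. In the normal case, the display implies $\mathrm{pr}(\mathrm{tr}F>\tau)\le Ce^{-c\tau}$.

In the $t_\nu$ case, fix $j<k$. Write $z=(z_1,z')$ in orthonormal coordinates, with $z_1$ along $B_{jk}(\theta)$. The $(j,k)$ term exceeds $\tau$ only if $1+\|z\|>\lambda(z_1)$, where $\lambda(z_1)=\tau^{1/2}e^{c|z_1|/2}$. This event has probability at most

$$C\iint\max\{\lambda(z_1),\|z'\|\}^{-\nu-d_z}\,dz'\,dz_1\le C\int\lambda(z_1)^{-\nu-1}\,dz_1\le C\tau^{-(\nu+1)/2}.$$

A union bound gives the same tail order for $\mathrm{tr}F$.

Recall that $\mathrm Ew_\beta\le1$ and $w_\beta\le n/r$. In either case, taking $\tau$ to be a large constant multiple of $\omega$ gives

$$\mathrm{tr}M_\beta\le\tau+\frac nr\,\mathrm E(\mathrm{tr}F-\tau)_+\le C\omega.\tag{15}$$

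Finally, (10) with $P=I$ yields $\mathcal R_T(a)\ge\|L\|_{\rm F}^2/(C\omega+Ca^{-2})\ge c/\omega$. ∎
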